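# Upper and Lower Bounds on what the Last Iterate of DP-SGD Reveals

Claude

*Autonomous unpublished manuscript*

## Abstract

The privacy of differentially private SGD (DP-SGD) is computed as if every iterate were published, although usually only the last one is. Audits suggest that the last iterate is about as private as it would be for linear losses. For unrestricted non-convex losses, however, hiding the iterates can be useless. We settle the intermediate case of $L$-smooth non-convex losses, without projection or regularization. With learning rate $\eta$, the worst-case last iterate reveals a noisy count of how often an example was used in each window of about $1/(\eta L)$ steps, with shorter windows at the end of training. For large datasets this describes the entire privacy profile, from above and from below, up to a factor $4$ in the noise. Two consequences follow. In the central limit regime, the linear prediction is exact whenever $\eta L\to0$, however large the integrated learning rate is. Moreover, enlarging the noise of the final step lowers the noise floor of all other steps from $\tilde\Theta(1)$ to $\tilde\Theta(\sqrt{\eta L})$.

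## 1 Introduction and related work

DP-SGD [ACG+16] is the standard way to train a model with differential privacy. Its guarantee is obtained by composition over the training steps, so it holds against an adversary who sees the whole trajectory. Better bounds for the last iterate are known for convex losses [FMTT18, AT22, YS22, BSA24]. Extensions beyond convexity rely on a bounded domain [AD23, CL25] or treat a cyclic data order [KR24]. For smooth non-convex losses with the usual Poisson sampling and no projection, the best bound we know of is still composition.

Steinke et al. [SNG+25] found that audits of the last iterate are well predicted by a heuristic which pretends that all losses are linear. They proposed it as a target for theory, and also gave artificial counterexamples. Annamalai [Ann24] designed a non-convex loss, with no smoothness constraint, which encodes the leakage of the trajectory in the last iterate; see also the audits in [CBP25]. Does smoothness alone make the last iterate more private than the trajectory? If so, by how much?

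Our starting point is a result about influence functions. Schioppa et al. [SFTZ23] compare two runs that share their randomness and differ by a perturbation of the loss. Using a discrete Gronwall inequality, they bound the divergence by an exponential of the integrated learning rate, and they observe such growth empirically. They conclude that additive accounts of training, such as TracIn [PLKS20], can be trusted *only for a limited time*. The linear heuristic is also an additive account of training. We show that the same time limit determines when it is valid.

Our first contribution (Theorem 1) is a privacy bound which uses the Gronwall inequality only inside short windows. The influence that an example accumulates in one window is absorbed into the noise of the next one, so *the exponential never builds up*. Our second contribution (Theorem 2) is a matching lower bound: a smooth loss can use exponential divergence to preserve a record of every window. Our third contribution (Theorem 3) shows that the linear heuristic is asymptotically exact for small learning rates. Finally, Section 6 gives an explicit noise calibration which can be polynomially smaller than any obtainable by composition.

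Several tools come from earlier work. Spreading a displacement over later noise is the coupling of [ATW06] and the basis of amplification by iteration [FMTT18, BSA24]. Our Lemma 1 combines the reduction to scalar Gaussian mixtures in [CGST24] with adaptive Gaussian composition [ST22], and we compose dominating pairs as in [ZDW22]. Storing past information in the parameters is the idea behind the counterexamples of [Ann24, SNG+25]. What is new is the staggering of the windows, which preserves amplification by sampling, and the smooth constructions that match it.

## 2 Definition of Last-Iterate Privacy and Notation

For probability measures $P,Q$ and $c>0$, let $H_c(P,Q)=\sup_A\,(P(A)-cQ(A))$. The *privacy profile* of the pair is
$$\delta(\varepsilon)=\max\{H_{e^\varepsilon}(P,Q),\,H_{e^\varepsilon}(Q,P)\}.$$
A pair $(P',Q')$ *dominates* $(P,Q)$ if $H_c(P,Q)\le H_c(P',Q')$ for every $c>0$. Domination orders the profiles, because $H_c(Q,P)=1-c+cH_{1/c}(P,Q)$.

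Throughout, $Z$ is a standard normal variable. For a random variable $\mu\ge0$ independent of $Z$, we write $G(\mu)$ for the pair formed by the laws of $\mu+Z$ and $Z$.

Fix a size bound $n$ and a sampling rate $q\in(0,1]$, and put $b=qn$. At each step $t=1,\dots,T$, DP-SGD samples every example independently with probability $q$ and sets
$$\theta_t=\theta_{t-1}-\frac{\eta}{b}\Big(\sum_{i\text{ sampled}}\operatorname{clip}_C\nabla\ell_i(\theta_{t-1})-\sigma_tC\xi_t\Big).$$
Here $\operatorname{clip}_C$ is the projection onto the ball of radius $C$, and the $\xi_t$ are independent standard Gaussian vectors. We take $\sigma_t=\sigma$ for $t<T$ and $\sigma_T=\sqrt r\,\sigma$. *Ordinary DP-SGD is the case $r=1$.*

We compare a dataset $S$ of at most $n$ examples with $S\cup\{z\}$. Let $\delta_n^*(\varepsilon)$ be the supremum of the profile of the two laws of $\theta_T$, over all dimensions, initial points, and choices of $S$ and $z$ whose losses have $L$-Lipschitz gradients. We write
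$$a=\eta L>0.$$

It is convenient to rescale to $x=b\theta/(\eta C)$ and $f_i(x)=b\,\ell_i(\theta)/(\eta C^2)$. Gradients are then clipped at $1$, and each $f_i$ is $(a/b)$-smooth. Conditionally on the batches $B_t$ drawn from $S$, training becomes
$$x_t=\Phi_t(x_{t-1})+I_t\,g(x_{t-1})+\sigma_t\xi_t,\qquad \|g\|\le1. \tag{1}$$
The $I_t$ are independent Bernoulli$(q)$ variables when $z$ is present, and are zero otherwise. Since clipping is $1$-Lipschitz, $\Phi_t$ is $\lambda_t$-Lipschitz with $\lambda_t=1+a|B_t|/b$.

## 3 Problematic assumptions made by privacy accountants

### 3.1 Problematic Assumption #1: The adversary sees every iterate

Suppose that $N+sZ$ is released, where $N=0$ without $z$ and $\mathbb P(N\ge1)\ge q$ with $z$. The event that the output exceeds $1$ gives $\delta(\varepsilon)\ge q/2-e^{\varepsilon-1/(2s^2)}$. Therefore
$$\delta(1)\le q/4\quad\Longrightarrow\quad s^2\ge\frac1{2\log(11/q)}. \tag{2}$$
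A single observed step has this form with $s=\sigma$. Thus composition has a *noise floor*, which does not decrease with the learning rate.

### 3.2 Problematic Assumption #2: Training is additive over the whole run

For linear losses, the worst case is the pair $G\big(\mathrm{Bin}(T,q)/(\sigma\sqrt T)\big)$. This is the heuristic of [SNG+25], for $r=1$. It depends on how often $z$ was used, but not on when. This insensitivity to order is what [SFTZ23] criticize in TracIn.

### 3.3 Problematic Assumption #3: Two runs must be compared until the end

The discrete Gronwall factor between times $s\le t$ is
$$\Gamma_{s,t}=\prod_{s<u\le t}\lambda_u .$$
Over the whole run it is exponential in $aT$. This suggests that a last-iterate analysis needs contraction or a bounded domain.

### 3.4 Problematic Assumption #4: Earlier noise protects later steps

In the linear heuristic, a use of $z$ at the last step is masked by the noise of all $T$ steps. We will see that this fails in high dimension *for every $L>0$*.

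## 4 Addressing the problematic assumptions

*The proofs are deferred to the Appendix.*

### 4.1 Windows remove the need for Assumption #3

Choose times $0=t_0<t_1<\dots<t_m=T$ and put $t_{m+1}=T+1$. For the window $W_j=\{t_{j-1}+1,\dots,t_j\}$, define
$$\Delta_j=\sum_{t\in W_j}I_t\,\Gamma_{t,t_j},\qquad V_j=\sum_{t_j\le t<t_{j+1}}\frac{\sigma_t^2}{\Gamma_{t_j,t}^2}.$$
The first quantity bounds the influence of $z$ accumulated in $W_j$. The second measures the noise available to absorb it.

**Theorem 1.** *Consider (1), with $g$ measurable and each $\Phi_t$ a deterministic $\lambda_t$-Lipschitz map, $\lambda_t>0$. For each $j$, let $\mu_j\ge\Delta_j/\sqrt{V_j}$ be a function of $(I_t)_{t\in W_j}$. Then the laws of $x_T$ with and without $z$ are dominated by*
$$G(\mu_1)\otimes\cdots\otimes G(\mu_m).$$

Windows of length one give exactly the standard composition bound. The theorem is applied conditionally on the batches from $S$, so the windows may depend on those batches.

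### 4.2 The last iterate reveals window counts, contrary to Assumptions #1 and #4

Let $k$ be the largest power of two not exceeding $\max\{1,1/(4a)\}$, and let $r\in\{1,2,4,\dots,k\}$. Define the *age* of step $t$ as $T-t+r$. We group the steps $1,\dots,T$ into windows by age, discarding empty windows:

- *Short windows* have ages in $[w,2w)$, for each power of two $w$ with $r\le w<k$. Their nominal length is $w$.
- *Long windows* have ages in $[jk,(j+1)k)$, for $j\ge1$. Their nominal length is $w=k$.

Only the earliest window can have fewer steps than its nominal length. Let $N_W=\sum_{t\in W}I_t\sim\mathrm{Bin}(|W|,q)$, and let $\delta_{\rm win}(\varepsilon;s)$ be the profile of
$$\bigotimes_W G\Big(\frac{N_W}{s\sqrt w}\Big). \tag{3}$$
This mechanism applies the linear heuristic to each window separately.

**Theorem 2.** *For all $q,T,\sigma,a$, all $r$ as above, and all $\varepsilon\ge0$,*
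$$\delta_n^*(\varepsilon)\le\delta_{\rm win}(\varepsilon;\sigma/4)+Te^{-kb/3}\quad\text{for every }n,$$
*and*
$$\liminf_{n\to\infty}\delta_n^*(\varepsilon)\ge\delta_{\rm win}(\varepsilon;4\sigma).$$

The additive term only accounts for unusually large Poisson batches. The theorem has three consequences.

> 1. The number of releases that must be paid for is $O(1+\eta LT+\log k)$. It is governed by the integrated learning rate.
> 2. The linear heuristic is valid inside a window, up to a constant factor in the noise. In general it is not valid across windows.
> 3. The last steps are the least protected. Taking $r=k$, which adds one window's worth of noise at the end, removes the short windows.

### 4.3 Assumption #2 gives the exact limit for small learning rates

The central limit regime of [BDLS20] fixes $\sigma$ and lets $T\to\infty$ with $q\sqrt T\to\nu\in(0,\infty)$. In this regime the composition bound converges to the profile of $G\big(\nu\sqrt{e^{1/\sigma^2}-1}\big)$.

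**Theorem 3.** *Consider ordinary DP-SGD in this regime, with $n$ varying arbitrarily. If $a\to0$, then for every $\varepsilon\ge0$, $\delta_n^*(\varepsilon)$ converges to the profile of $G(\nu/\sigma)$ at $\varepsilon$.*

*If the losses are also required to be convex and $C$-Lipschitz, the hypothesis $a\to0$ can be replaced by $a\le1$ and $b\to\infty$.*

There is no condition on $aT$. Two runs with the same seed may diverge completely, and the linear prediction for their *laws* is still the exact worst case.

## 5 Illustrating the Theory

### 5.1 Illustrating the gain over composition (Theorem 3)

Take $\sigma=1/2$. Composition gives the Gaussian privacy parameter $\nu\sqrt{e^4-1}\approx7.32\,\nu$. The exact value for the last iterate is $2\nu$. The ratio between the two grows like $\sigma e^{1/(2\sigma^2)}$ as $\sigma$ decreases.

### 5.2 Illustrating the leakage of the last steps (Theorem 2)

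Take one pass over the data, so $q=1/T$, with $\varepsilon=1$ and $\delta=T^{-2}$. Outside an event of probability $\delta/6$, the example is used $O(\log T)$ times. The linear heuristic therefore allows $\sigma=\tilde O(T^{-1/2})$.

However, the last window has nominal length $r$. Theorem 2 and (2) show that a guarantee valid for all large $n$ requires
$$\sigma^2\ge\frac1{32\,r\log(11/q)}. \tag{4}$$
For $r=1$, the heuristic thus underestimates the necessary noise by a factor $\tilde\Omega(\sqrt T)$, however small $L>0$ is. This is consistent with Theorem 3, whose limit does not see events of probability $O(q)$.

## 6 Using Windows for Noise Calibration

Inequality (4) suggests increasing $r$, which changes only the final step.

**Corollary 1.** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1$, $0<\delta\le1/2$ and $qT\ge1$. Let $r$ be any integer with $1\le r\le\min\{T,1/(4a)\}$. If*
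$$\sigma\ge C_0\left(\frac{q\sqrt{T\log(1/\delta)}}{\varepsilon}+\frac{\log(T/\delta)}{\sqrt{r\varepsilon}}\right), \tag{5}$$
*then $\delta_n^*(\varepsilon)\le\delta+Te^{-rb/3}$. Without the enlarged final noise, the same bound holds with an additional term $3rq$.*

The first term in (5) is the familiar one from [ACG+16]. The second replaces the noise floor, and is $\tilde O(\sqrt{\eta L/\varepsilon})$ when $r\asymp1/a$.

Return to Section 5.2, with $b\ge1$, $\eta L=T^{-1/2}$ and $r=k$. Composition needs $\sigma=\Omega(1/\sqrt{\log T})$. Corollary 1 needs only $\sigma=O(T^{-1/4}\log T)$, and (4) shows that this power of $T$ is optimal. The total injected variance, including the final step, falls from $\tilde\Omega(T)$ to $\tilde O(\sqrt T)$.

## 7 Limitations

Theorem 2 leaves a factor $16$ between necessary and sufficient noise, and its lower bound uses large datasets and high dimension. The upper bounds need a global smoothness constant, which is rarely available for neural networks. Theorem 2 gives no gain over composition when $\eta L>1/8$. We do not treat momentum or adaptive optimizers, and we report no experiments. Our comparison with earlier work rests on the references below, the latest of which are from 2025; we have not checked it against more recent work on last-iterate accounting.

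## 8 Conclusions

We asked whether smoothness alone makes the last iterate of DP-SGD more private than its trajectory. It does, by an amount set by the time scale that [SFTZ23] identified for influence functions. Within $1/(\eta L)$ steps, the uses of an example can be merged into one noisy count. Over longer times, a smooth loss can keep these counts apart. Together with the shorter windows at the end of training, this determines the worst-case privacy profile up to a constant factor in the noise.

## References

- [ACG+16] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
- [AD23] S. Asoodeh, M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. Preprint, 2023.
- [Ann24] M. S. M. S. Annamalai. It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. AISec, 2024.
- [AT22] J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. NeurIPS, 2022.
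- [ATW06] M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. Bull. Sci. Math., 2006.
- [BDLS20] Z. Bu, J. Dong, Q. Long, W. Su. Deep learning with Gaussian differential privacy. Harvard Data Science Review, 2020.
- [BSA24] J. Bok, W. Su, J. Altschuler. Shifted interpolation for differential privacy. ICML, 2024.
- [CBP25] T. Cebere, A. Bellet, N. Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. ICLR, 2025.
- [CGST24] C. Choquette-Choo, A. Ganesh, T. Steinke, A. Thakurta. Privacy amplification for matrix mechanisms. ICLR, 2024.
- [CL25] E. Chien, P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. ICLR, 2025.
- [FMTT18] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS, 2018.
- [KR24] W. Kong, M. Ribero. Privacy of the last iterate in cyclically-sampled DP-SGD on nonconvex composite losses. Preprint, 2024.
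- [PLKS20] G. Pruthi, F. Liu, S. Kale, M. Sundararajan. Estimating training data influence by tracing gradient descent. NeurIPS, 2020.
- [SFTZ23] A. Schioppa, K. Filippova, I. Titov, P. Zablotskaia. Theoretical and practical perspectives on what influence functions do. arXiv:2305.16971, 2023.
- [SNG+25] T. Steinke, M. Nasr, A. Ganesh, et al. The last iterate advantage: empirical auditing and principled heuristic analysis of differentially private SGD. ICLR, 2025.
- [ST22] A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. Preprint, 2022.
- [YS22] J. Ye, R. Shokri. Differentially private learning needs hidden state (or much faster convergence). NeurIPS, 2022.
- [ZDW22] Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS, 2022.

# Appendix

We use three elementary facts. If $R=dP/dQ$, then $H_c(P,Q)=\mathbb E_Q(R-c)_+$. Applying the same map to both laws cannot increase $H_c$. Finally, $H_c$ is jointly convex, so the profile is at most the average of the profiles conditional on the batches from $S$.

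## A Proof of Theorem 1

The claim is that $\bigotimes_jG(\mu_j)$ dominates the last iterate. We begin with a comparison for a single window.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_s$ be independent standard Gaussian vectors. For each $i$ in a finite set, let $u_t^i$ be a measurable function of $\zeta_1,\dots,\zeta_{t-1}$, with $\sum_t\|u_t^i\|^2\le\mu_i^2$ everywhere for a constant $\mu_i\ge0$. Given probability weights $\pi_i$, put*
$$E^i=\exp\sum_t\Big(\langle u_t^i,\zeta_t\rangle-\tfrac12\|u_t^i\|^2\Big),\qquad R=\sum_i\pi_iE^i,\qquad \bar R=\sum_i\pi_ie^{\mu_iZ-\mu_i^2/2}.$$
*Then $\mathbb E(R-c)_+\le\mathbb E(\bar R-c)_+$ for every $c>0$.*

*Proof.* Take another independent standard normal $Z'$ and set
$$M^i=\sum_t\langle u_t^i,\zeta_t\rangle+\Big(\mu_i^2-\sum_t\|u_t^i\|^2\Big)^{1/2}Z'.$$
Integrating out $Z',\zeta_s,\dots,\zeta_1$ in this order gives $\mathbb Ee^{\lambda M^i}=e^{\lambda^2\mu_i^2/2}$ for every real $\lambda$. Hence $M^i\sim N(0,\mu_i^2)$. Also $E^i=\mathbb E[e^{M^i-\mu_i^2/2}\mid\zeta]$.

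Let $A=\{R>c\}$, and choose $z_0\in[-\infty,\infty]$ with $\mathbb P(Z>z_0)=\mathbb P(A)$. Among events of a given probability, an increasing function of $M^i$ has its largest integral on an upper tail. Therefore
$$\mathbb E[E^i1_A]\le\mathbb E\big[e^{\mu_iZ-\mu_i^2/2}1_{Z>z_0}\big],$$
with equality if $\mu_i=0$. Averaging over $i$ and subtracting $c\,\mathbb P(A)$ gives
$$\mathbb E(R-c)_+\le\mathbb E[(\bar R-c)1_{Z>z_0}]\le\mathbb E(\bar R-c)_+.\qquad\square$$

**Step 1: divergence within a window.** For $0\le j\le m$, let $x^j$ solve (1) with the same noise, but with $I_t$ replaced by zero for $t>t_j$. Thus $x^0$ is the run without $z$, and $x^m=x$.

The runs $x^j$ and $x^{j-1}$ agree up to time $t_{j-1}$. For $t\in W_j$,
$$\|x_t^j-x_t^{j-1}\|\le\lambda_t\|x_{t-1}^j-x_{t-1}^{j-1}\|+I_t.$$
Iterating gives the Gronwall bound
$$\|x_{t_j}^j-x_{t_j}^{j-1}\|\le\Delta_j. \tag{6}$$

**Step 2: moving the divergence into the noise.** We construct a path $y$ which passes from $x^{j-1}$ to $x^j$ during the steps $J_j=\{t_j,\dots,t_{j+1}-1\}$. For $t<t_1$, set $y_t=x_t^0$ and $h_t=0$. For $t\in J_j$, define
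$$v_t=\frac{\sigma_t^2}{\Gamma_{t_j,t}^2},\qquad \kappa_t=\frac{v_t}{\sum_{s\in J_j,\,s\ge t}v_s},\qquad e_t=x_t^j-\sigma_t\xi_t-\Phi_t(y_{t-1}),$$
$$h_t=\kappa_te_t,\qquad y_t=\Phi_t(y_{t-1})+\sigma_t\xi_t+h_t.$$
Then $x_t^j-y_t=(1-\kappa_t)e_t$. At the last step of $J_j$ we have $\kappa_t=1$, so $y$ meets $x^j$ there. In particular, $y_T=x_T$.

Since $y_{t_j-1}=x_{t_j-1}^{j-1}$, and $x^{j-1}$ does not use $z$ at step $t_j$, we have $e_{t_j}=x_{t_j}^j-x_{t_j}^{j-1}$. At later steps of $J_j$, the run $x^j$ does not use $z$ either, so
$$\|e_t\|\le\lambda_t(1-\kappa_{t-1})\|e_{t-1}\|.$$
The product of the factors $1-\kappa_s$ telescopes. Together with (6), this gives $\|h_t\|\le\Gamma_{t_j,t}\Delta_jv_t/V_j$. Consequently
$$\sum_{t\in J_j}\frac{\|h_t\|^2}{\sigma_t^2}\le\frac{\Delta_j^2}{V_j^2}\sum_{t\in J_j}v_t=\frac{\Delta_j^2}{V_j}\le\mu_j^2. \tag{7}$$

Put $\zeta_t=\xi_t+h_t/\sigma_t$. Let $F$ map a noise sequence to the last iterate of training without $z$. We have shown that $x_T=F(\zeta)$, while $x_T^0=F(\xi)$. It therefore suffices to dominate the laws of $\zeta$ and $\xi$.

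**Step 3: composing the windows.** For $t\in J_j$, the vector $h_t$ depends only on $\xi_{<t}$ and $I_{\le t_j}$. Given $I$, the map $\xi\mapsto\zeta$ is thus a triangular bijection. We may regard $h_t$ as a function of $\zeta_{<t}$ and $I_{\le t_j}$, and (7) holds for all values of these arguments.

The density of $\zeta$ given $I$, relative to the standard Gaussian law, is $E_1\cdots E_m$, where
$$E_j=\exp\sum_{t\in J_j}\Big(\frac{\langle h_t,\zeta_t\rangle}{\sigma_t}-\frac{\|h_t\|^2}{2\sigma_t^2}\Big).$$
Let $R_j=\sum_I\mathbb P(I)E_1\cdots E_j$, with $R_0=1$. Then $R_m$ is the unconditional density, and
$$\frac{R_j}{R_{j-1}}=\sum_I\pi_j(I)E_j,\qquad \pi_j(I)=\frac{\mathbb P(I)E_1\cdots E_{j-1}}{R_{j-1}}.$$
The weights $\pi_j$ depend on $\zeta$ only through $\zeta_{<t_j}$. Moreover, $E_1\cdots E_{j-1}$ involves only $I_{\le t_{j-1}}$. Hence *under $\pi_j$, the variable $\mu_j$ still has its original law*. This is the purpose of staggering the windows.

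Let $\bar R_j$ be independent likelihood ratios of the pairs $G(\mu_j)$, each evaluated at a standard normal. Under the standard Gaussian law of $\zeta$, Lemma 1 gives
$$\mathbb E\big[(R_j/R_{j-1}-c)_+\mid\zeta_{<t_j}\big]\le\mathbb E(\bar R_j-c)_+\qquad\text{for all }c>0.$$
Put $Y=\prod_{i>j}\bar R_i$. Condition also on $Y$, and apply this inequality with threshold $c/(R_{j-1}Y)$. We obtain
$$\mathbb E(R_jY-c)_+\le\mathbb E(R_{j-1}\bar R_jY-c)_+.$$
Taking $j=m,\dots,1$ yields $\mathbb E(R_m-c)_+\le\mathbb E(\prod_j\bar R_j-c)_+$, as required. $\square$

## B Proof of Theorem 2

We must compare the worst-case last iterate with mechanism (3), at noise $\sigma/4$ from above and at noise $4\sigma$ from below.

### B.1 The upper bound

By the Chernoff and union bounds, except with probability $Te^{-kb/3}$, every stretch of at most $k$ consecutive steps draws at most $2kb$ examples from $S$. Condition on such batches and apply Theorem 1 to the windows of Section 4.2.

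If $k>1$, every factor $\Gamma$ that occurs is at most $e^{2ka}\le e^{1/2}$. If $k=1$, every such factor equals $1$. Hence $\Delta_j\le e^{1/2}N_{W_j}$.

A window of nominal length $w$, other than the last, is followed by one with at least $w/2$ steps. So $V_j\ge w\sigma^2/(2e)$. The last window has $w=r$ and $V_m=r\sigma^2$. In both cases,
$$\frac{\Delta_j}{\sqrt{V_j}}\le\frac{\sqrt2\,e\,N_{W_j}}{\sigma\sqrt w}\le\frac{4N_{W_j}}{\sigma\sqrt w}.$$
Theorem 1 gives the conditional bound, and averaging over the batches proves the claim.

### B.2 The lower bound

We work in the rescaled units of Section 2 and start at the origin. All parameters other than $n$, and hence $b$, are fixed.

**Step 1: losses may depend on time.** Suppose that an example has a loss $f_t(x)$ at step $t$. Assume each $f_t$ is smooth and bounded, with bounded gradient and $\sup\|\nabla^2f_t\|<a/b$.

Add coordinates $u\in\mathbb R^D$ and put $\tau(u)=\|u\|^2/(D\sigma^2)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. Define the single loss
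$$f(x,u)=\sum_{t=1}^T\chi(\tau(u)-t+1)\,f_t(x).$$
The summands have disjoint supports. On these supports, $\|\nabla\tau\|=O(D^{-1/2})$ and $\|\nabla^2\tau\|=O(D^{-1})$. So $f$ is $(a/b)$-smooth for large $D$.

Use the same $u$ for all examples. As $D\to\infty$, with probability tending to one, the pure noise walk $u_t$ satisfies $|\tau(u_t)-t|<1/4$ for every $t<T$. On this event, induction shows that all gradients in $u$ vanish and that step $t$ uses exactly $f_t$. Thus time-dependent losses can be simulated with arbitrarily small error in total variation.

**Step 2: recording a long window.** Put $\gamma=1/(8k)$, so that $\gamma<a$, and put $A=2b/a$. Give each long window $W$ a coordinate $y^W$. Let $s_{W,t}$ equal $1$ before $W$, $0$ during $W$, and $-1$ after $W$. The dataset $S$ consists of $n$ copies of
$$f_t=\frac\gamma b\sum_{W\text{ long}}s_{W,t}\,A^2\big(1-\cos(y^W/A)\big).$$
During a long window $W$, the loss of $z$ is $-A\sin(y^W/A)$. These losses satisfy the conditions of Step 1.

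The gradient of $z$ has norm at most $1$. The other gradients have norm at most $\gamma\|y\|/b$, so on any bounded set they are unclipped for large $n$. Also $|B_t|/b\to1$ in probability and $A\to\infty$. By induction on $t$, the coordinates converge in probability to the solution of
$$y_t^W=(1-\gamma s_{W,t})\,y_{t-1}^W+I_t1_{t\in W}+\sigma_t\xi_t^W.$$
Contraction limits the noise from before the window, and exponential divergence limits the relative effect of the noise after it. Indeed, if $t^+$ is the last step of $W$, then $(1+\gamma)^{-(T-t^+)}y_T^W$ equals $N_W$ plus an independent centered Gaussian of variance at most
$$\sigma^2\Big(\frac1{1-(1-\gamma)^2}+k+\frac1{(1+\gamma)^2-1}+r-1\Big)\le11k\sigma^2.$$
After division by the standard deviation, this statistic has the form
$$Z_W+\sum_{t\in W}c_tI_t,\qquad c_t\ge\frac1{4\sigma\sqrt w}, \tag{8}$$
where $Z_W$ is standard normal.

**Step 3: recording a short window.** Give each short window $W$ its own block $v\in\mathbb R^d$, on which the losses in $S$ do not depend. Put $\omega=1/(\sigma\sqrt{2w})$. During $W$, the loss of $z$ is
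$$-\frac1{\omega\sqrt d}\sum_{i=1}^d\sin(\omega v_i).$$
Its gradient has norm at most $1$, and its Hessian has norm at most $\omega/\sqrt d$. Choose $d=d(n)\to\infty$ so that the latter is less than $a/b$.

Let $X_{t,i}=\sum_{s\le t}\sigma_s\xi_{s,i}$ be the noise walk in this block. Uniformly in the noise,
$$v_{T,i}=X_{T,i}+d^{-1/2}\sum_{t\in W}I_t\cos(\omega X_{t-1,i})+O(1/d).$$
The statistic $U=d^{-1/2}\sum_i\sin(\omega v_{T,i})$ therefore satisfies
$$U=\frac1{\sqrt d}\sum_i\sin(\omega X_{T,i})+\sum_{t\in W}I_t\,\frac\omega d\sum_i\cos(\omega X_{T,i})\cos(\omega X_{t-1,i})+O(d^{-1/2}).$$
The first term converges in law to a centered Gaussian with variance in $(0,1/2]$.

For the second term, $X_{T,i}-X_{t-1,i}$ has variance $(T-t+r)\sigma^2<2w\sigma^2$. By the law of large numbers, the coefficient of $I_t$ converges to
$$\omega\,e^{-\omega^2\sigma^2(T-t+r)/2}\,\mathbb E\cos^2(\omega X_{t-1,1})\ge\frac{\omega}{2\sqrt e}.$$
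After normalization, the limit again has the form (8), since $c_t\ge1/(2\sqrt e\,\sigma\sqrt w)$ and $2\sqrt e<4$.

**Step 4: conclusion.** Different windows use independent noise coordinates. Choose $D=D(n)$ so that the error in Step 1 tends to zero. The statistics above are functions of the last iterate. They converge jointly in law to (8) when $z$ is present, and to $(Z_W)_W$ when it is absent.

Fix $c>0$, and let $\mathcal A$ be the set where the likelihood ratio of (3), with $s=4\sigma$, exceeds $c$. This ratio is continuous and strictly increasing in each coordinate. Hence $\mathcal A$ is an increasing set whose boundary has measure zero.

The shifts in (8) are at least those in (3). So $\mathcal A$ has at least as much probability under (8), and it has the same probability when $z$ is absent. Thus the lower limit of $H_c$ for the last iterate is at least $H_c$ for (3). As this holds for every $c>0$, the same is true of the profiles. $\square$

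## C Proof of Theorem 3

The claim is that $\delta_n^*$ converges to the profile of $G(\nu/\sigma)$.

Linear losses give the lower bound, because $\mathrm{Bin}(T,q)/(\sigma\sqrt T)\to\nu/\sigma$ in probability.

For the upper bound, fix an integer $K\ge2$. Cut time into blocks of $K$ steps, and treat any remaining steps as windows of length one. Call a block *heavy* if the product of its $\lambda_t$ exceeds $e^{1/K}$. By Markov's inequality, a block is heavy with probability at most $K^2a\to0$.

In the convex case, clipping is inactive, and a gradient step on a convex $2$-smooth function is nonexpansive. We may then take $\lambda_t=1$ whenever $|B_t|\le2b$. A block is heavy with probability at most $Ke^{-b/3}\to0$.

In either case, with probability tending to one there are $o(T)$ heavy blocks. Condition on such batches. Split each heavy block into windows of length one, and let every other block be a window.

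Call a window *regular* if it is an unsplit block followed by another unsplit block. There are $T/K-o(T)$ regular windows and $o(T)$ other windows. Theorem 1 applies with
$$\mu_j=\beta N_{W_j},\qquad \beta=\frac{e^{2/K}}{\sigma\sqrt K},$$
on regular windows, and with $\mu_j=eN_{W_j}/\sigma$ on the others.

Write the likelihood ratio of $G(\mu_j)$ as $1+Y_j$. On a regular window,
$$Y_j=\sum_{i=1}^K\mathbb P(N_{W_j}=i)\big(e^{i\beta Z_j-i^2\beta^2/2}-1\big),$$
so $\mathbb EY_j^2=K^2q^2(e^{\beta^2}-1)+O(q^3)$. On every window we have $\mathbb EY_j=0$, $Y_j\ge-Kq$, $\mathbb EY_j^2=O(q^2)$ and $\mathbb E|Y_j|^3=O(q^3)$. The constants depend only on $K$ and $\sigma$. Hence, uniformly over the batches considered,
$$\sum_j\mathbb EY_j^2\to m_K^2:=\nu^2K(e^{\beta^2}-1),\qquad\sum_j\mathbb E|Y_j|^3\to0.$$

Lyapunov's theorem gives $\sum_jY_j\Rightarrow m_KZ$. Truncating at $|Y_j|=1$ and applying Chebyshev's inequality gives $\sum_jY_j^2\to m_K^2$ in probability. Since $|\log(1+y)-y+y^2/2|\le|y|^3$ for $y\ge-1/2$,
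$$\prod_j(1+Y_j)\Rightarrow e^{m_KZ-m_K^2/2}.$$
For a likelihood ratio $R$, we have $H_c=1-\mathbb E\min(R,c)$, so the profiles converge to that of $G(m_K)$. Finally, $m_K\to\nu/\sigma$ as $K\to\infty$. $\square$

## D Proof of Corollary 1

We must show that (5) implies $\delta_n^*(\varepsilon)\le\delta+Te^{-rb/3}$.

Use $m=\lceil T/r\rceil\le2T/r$ windows of length $r$, the first possibly shorter. As in B.1, outside an event of probability $Te^{-rb/3}$, Theorem 1 applies with $\mu_j=N_{W_j}/s$, where $s=\sigma\sqrt r/e$. Put
$$p=rq,\qquad M=2p+\log(6T/\delta),\qquad\alpha=1+\lceil2\log(2/\delta)/\varepsilon\rceil.$$
For large enough $C_0$, condition (5) and $qT\ge1$ imply
$$s^2\ge\alpha M,\qquad \frac{16\alpha^2mp^2}{s^2}\le\frac{(\alpha-1)\varepsilon}2. \tag{9}$$

**Truncation.** Each window count $N$ satisfies
$$\mathbb Ee^{\lambda N}\le e^{2p\lambda}\qquad(0\le\lambda\le1). \tag{10}$$
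Replace every count by its minimum with $M$. By (10), this changes the first law of the dominating pair by at most $\delta/6$ in total variation. It therefore changes the profile by at most $\delta/2$. From now on, $N$ is a truncated count, which still satisfies (10), and $R$ is the likelihood ratio of $G(N/s)$.

**Positive moments.** For independent copies $N_1,\dots,N_\alpha$ of $N$, Gaussian integration gives
$$\mathbb ER^\alpha=\mathbb E\exp\Big(s^{-2}\sum_{i<j}N_iN_j\Big).$$
The exponent is affine in each $N_i$, with coefficient in $[0,1]$ by (9). By (10), replacing $N_i$ with the constant $2p\le M$ can only increase the expectation. Doing this for each $i$ gives
$$\mathbb ER^\alpha\le\exp\big(2\alpha(\alpha-1)p^2/s^2\big).$$
The same argument gives $\mathbb ER^2\le e^{4p^2/s^2}$.

**Negative moments.** Suppose first that $\alpha p\ge1/2$. Jensen's inequality gives $\log R\ge(\mathbb EN)Z/s-\mathbb EN^2/(2s^2)$. Since $\mathbb EN\le p$ and $\mathbb EN^2\le p+p^2$,
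$$\mathbb ER^{1-\alpha}\le\exp\Big(\frac{\alpha^2p^2+\alpha(p+p^2)}{2s^2}\Big)\le e^{2\alpha^2p^2/s^2}.$$
If $\alpha p<1/2$, then $R\ge\mathbb P(N=0)\ge1-p$. On $[1-p,\infty)$, the second derivative of $x^{1-\alpha}$ is at most $4\alpha^2$. Taylor's formula and $\mathbb ER=1$ give
$$\mathbb ER^{1-\alpha}\le1+2\alpha^2(\mathbb ER^2-1)\le1+16\alpha^2p^2/s^2.$$

**Conclusion.** Let $(P,Q)$ be the product of the truncated pairs, with likelihood ratio $\bar R$. By (9), both $\mathbb E_Q\bar R^\alpha$ and $\mathbb E_Q\bar R^{1-\alpha}$ are at most $e^{(\alpha-1)\varepsilon/2}$. Markov's inequality bounds both $P(\bar R>e^\varepsilon)$ and $Q(\bar R<e^{-\varepsilon})$ by $e^{-(\alpha-1)\varepsilon/2}\le\delta/2$. These probabilities bound the two terms of the profile. Adding the truncation error and the probability of the exceptional batches proves the first claim.

Without the enlarged final noise, only $\mu_m$ changes, and it can still be taken proportional to $N_{W_m}$. Replacing it by zero costs at most $rq$ in total variation, and hence at most $e^\varepsilon rq\le3rq$ in the profile. $\square$
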